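# On the Disjunctive Derivation of the Nontrivial Facets of the Mixed-Integer Bilinear Covering Set

Claude

*Autonomous unpublished manuscript*

**Abstract** Rahman and Mahajan showed that each nontrivial facet defining inequality of the convex hull of the mixed-integer bilinear covering set is obtained by applying an explicit disjunction to the nonconvex continuous relaxation of the set. We give a short proof of this theorem in every dimension. It rests on one quadratic identity and solves no optimization problem. The same identity yields a short proof of their characterization of the nontrivial facets that a single split disjunction derives from the convex hull of this relaxation. We also show that each remaining nontrivial facet either has split-rank exactly two for this convex relaxation or cuts off one of its mixed-integer points.

**Keywords** Mixed-integer programming · bilinear covering set · disjunctive cut · split-rank

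## 1 Introduction

For $n\ge1$ and $r>0$, the mixed-integer bilinear covering set is

$$S=\Big\{(x,y)\in\mathbb Z^n_+\times\mathbb R^n_+:\ \sum_{i=1}^n x_iy_i\ge r\Big\}.$$

It models a demand constraint of the trim-loss problem. We work with its continuous relaxation $R$ and with a convex set $\hat R$:

$$R=\Big\{(x,y)\in\mathbb R^n_+\times\mathbb R^n_+:\ \sum_{i=1}^n x_iy_i\ge r\Big\},\qquad \hat R=\Big\{(x,y)\in\mathbb R^n_+\times\mathbb R^n_+:\ \sum_{i=1}^n \sqrt{x_iy_i}\ge \sqrt r\Big\}.$$

The points of $\hat R$ with integer $x$ form the set $\hat S$. Tawarmalani et al. [8] proved that $\hat R=conv(R)$ and described $conv(S)$ by countably many linear inequalities. We call a facet *nontrivial* if it is not given by a nonnegativity constraint.

Rahman and Mahajan [7] examined these facets as disjunctive cuts [1] and as split cuts [3]. Their main theorem [7, Theorem 3] derives every nontrivial facet from an explicit disjunction on $R$. Its proof is written out for $n=2$. It solves a global optimization problem on each atom, using a description of extreme points and a KKT computation. They also determine which nontrivial facets come from one split disjunction on $\hat R$ [7, Proposition 4 and Theorem 2]. The negative half of that result needs a case analysis and two arithmetic propositions about $\sqrt{j(j-1)}$. We know of no other proofs of these theorems.

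We prove both results, with the same disjunctions and for every $n$, as Theorems 1–3. For the main theorem, Theorem 3, we bound the sums of the $x$ variables one block at a time, multiply each bound by the corresponding sum of $y$ variables, and add. That proof needs only Lemma 1(a) and can be read directly after Section 3. For Theorem 2 we compare the lengths of two intervals. In Section 4.2 we sharpen the bound "split-rank at least two" of [7] by finding the exact rank whenever the inequality is valid for $\hat S$.

Several ingredients come from earlier work. The disjunctions and the test points $z_i(t)$ used below are those of [7], and parts (b) and (c) of our Lemma 1 correspond to Lemma 1 there. The fact that the covering constraint is linear in $y$ for fixed $x$ is used in [6, 7] to find extreme points. Writing a split disjunction as the nonnegativity of a product is standard in integer quadratic programming [2, 5].

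We write $\mathbb N$ for the positive integers and $N=\{1,\dots,n\}$. The point with $(x_i,y_i)=(t,s)$ and all other components zero is denoted by $\mathcal L(i,t,s)$. A list of constraints in square brackets denotes the set of points satisfying them.

## 2 Definitions and terminology

**Definition 1 (Disjunctive cut)** A *disjunction* is a family of polyhedra, called *atoms*, that are defined by constraints on $x$ and together cover $\mathbb Z^n\times\mathbb R^n$. A linear inequality is *valid for the disjunction on a set $C$* if it holds on the intersection of $C$ with each atom.

**Definition 2 (Split cut)** For $\pi\in\mathbb Z^n\setminus\{0\}$ and $\pi_0\in\mathbb Z$, the *split disjunction* $(\pi,\pi_0)$ is $[\pi^Tx\le\pi_0]\vee[\pi^Tx\ge\pi_0+1]$. An inequality that is valid for a split disjunction on $C$ is a *split cut* for $C$.

**Definition 3 (Split-rank)** Let $P_0=\hat R$, and let $P_{\ell+1}$ consist of the points of $P_\ell$ that satisfy all split cuts for $P_\ell$. The *split-rank* of an inequality for $\hat S$ is the least $\ell$ for which it holds on $P_\ell$.

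Every $P_\ell$ contains $\hat S$. The set $\hat R$ is convex because $\sqrt{x_iy_i}$ is concave on the nonnegative orthant.

## 3 The facets of $conv(S)$ and a quadratic identity

For $j\in\mathbb N$ let

$$a_j=\frac1{2j-1},\qquad b_j=\frac{j(j-1)}{r(2j-1)}.$$

By [8], the nontrivial facet defining inequalities of $conv(S)$ are

$$\sum_{i\in N}(a_{k_i}x_i+b_{k_i}y_i)\ge1,\qquad (k_1,\dots,k_n)\in\mathbb N^n.\tag{I}$$

We use this result only to name the inequalities. No proof below depends on it, not even for the validity of (I) on $S$.

Fix one inequality (I). Let $j_1<\dots<j_p$ be the distinct values among $k_1,\dots,k_n$. In the language of [7], these are the *rows* from which (I) is built. For $q=1,\dots,p$ put

$$J_q=\{i\in N:k_i=j_q\},\qquad X_q=\sum_{i\in J_q}x_i,\qquad Y_q=\sum_{i\in J_q}y_i.$$

Then (I) reads $\sum_{q=1}^p(a_{j_q}X_q+b_{j_q}Y_q)\ge1$.

**Lemma 1** *Let $j\in\mathbb N$ and $t,s\ge0$.*

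*(a) If $t\notin(j-1,j)$, then $t(1-a_jt)\le rb_j$.*

*(b) If $t\notin(j-1,j)$ and $ts\ge r$, then $a_jt+b_js\ge1$.*

*(c) If $t\in(j-1,j)$, then $a_jt+b_jr/t<1$.*

*Proof* Expanding both sides shows that

$$rb_j-t(1-a_jt)=a_j(t-j+1)(t-j).$$

The right side is negative exactly when $t\in(j-1,j)$, which gives (a) and (c). In (b) we have $t>0$, so $b_js\ge rb_j/t\ge1-a_jt$ by (a). □

By part (c), the points

$$z_i(t)=\mathcal L(i,t,r/t),\qquad i\in N,\quad k_i-1<t<k_i,\tag{1}$$

lie in $\hat R$ and violate (I).

## 4 Split-rank of the facets

### 4.1 Facets obtained from one split disjunction

**Theorem 1** ([7, Theorem 1 and Proposition 4]) *If $p=1$, then (I) is valid for $[X_1\le j_1-1]\vee[X_1\ge j_1]$ on $\hat R$, and its split-rank is one.*

*Proof* On $\hat R$, the Cauchy–Schwarz inequality gives $X_1Y_1\ge(\sum_i\sqrt{x_iy_i})^2\ge r$. So (I) holds on both atoms by Lemma 1(b). The points (1) show that the rank is not zero. □

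**Theorem 2** ([7, Theorem 2]) *If $p\ge2$, then (I) is not valid for any split disjunction on $\hat R$.*

*Proof* Suppose (I) is valid for $(\pi,\pi_0)$, and fix $i\in N$. The points (1) lie in neither atom, so

$$\pi_0<\pi_it<\pi_0+1\qquad\text{for all }t\in(k_i-1,k_i).$$

Since $\pi_0$ is an integer, $\pi_i\ne0$. The values $\pi_it$ therefore fill an open interval of length $|\pi_i|\ge1$ inside $(\pi_0,\pi_0+1)$. Hence $|\pi_i|=1$ and the two intervals coincide. Comparing their midpoints gives $k_i-\frac12=|\pi_0+\frac12|$. Thus $k_i$ does not depend on $i$, that is, $p=1$. □

### 4.2 Ranks of the other facets

The set $P_1$ is defined by infinitely many cuts, so an inequality might hold on $P_1$ without being a split cut. We exclude this for (I) by exhibiting points of $P_1$. This subsection is not needed for Theorem 3.

**Proposition 1** ([7, Proposition 6]) *If at least two of $j_1,\dots,j_p$ exceed one, then some point of $\hat S$ violates (I).*

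*Proof* Renumber the variables so that $2\le k_1<k_2$. Put $v=k_2-\frac12$ and $u=(k_1-1)v/(v-1)$. Since $v>k_1\ge2$, we have $k_1-1<u<k_1$. The point

$$\Big(1-\frac1v\Big)z_1(u)+\frac1v\,z_2(v)$$

is a convex combination of two points (1), so it lies in $\hat R$ and violates (I). Its $x$-part is the integer vector $(k_1-1,1,0,\dots,0)$. □

The remaining case is $p=2$ and $j_1=1$. For the upper bound we examine $P_1$ on the face $X_1=0$ of $\hat R$. Cornuéjols and Patil [4] treat split closures of faces in general, but here the required cuts can be written down.

**Proposition 2** *If $p=2$ and $j_1=1$, then (I) has split-rank exactly two.*

*Proof* Write $j=j_2$, so that (I) is $X_1+a_jX_2+b_jY_2\ge1$.

*Lower bound.* Renumber the variables so that $k_1=1$ and $k_2=j$, and let

$$z=\tfrac13\,\mathcal L(1,1,9r)+\tfrac23\,z_2\big(j-\tfrac12\big).$$

Both points on the right lie in $\hat R$. The first satisfies (I) with equality and the second violates it, so $z$ violates (I). At $z$ we have $x_1y_1=r$ and $x_2=(2j-1)/3\ge1$.

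To see that $z\in P_1$, take any split $(\pi,\pi_0)$. We show that $z$ is a convex combination of points of $\hat R$ lying in its atoms. This is trivial if $z$ lies in an atom, so assume $\pi_0<\pi^Tx<\pi_0+1$ at $z$.

- If $\pi_2=0$, then $\pi^Tx$ is an integer at the two points that define $z$, so each lies in an atom.
- If $\pi_2\ne0$, then $z$ is the midpoint of $z\pm\mathcal L(2,1,0)$. These two points lie in $\hat R$ because $x_1y_1=r$ and $x_2\ge1$ at $z$. They lie in the atoms because $|\pi_2|\ge1$.

*Upper bound.* We claim that, for each $\lambda>0$,

$$\lambda X_1+\frac{Y_1}{\lambda r}+a_jX_2+b_jY_2\ge1\tag{2}$$

is a split cut for $\hat R$. Take a point of $\hat R$ with $X_2\notin(j-1,j)$, and put $\sigma=\sqrt{X_1Y_1/r}$. The first two terms of (2) add up to at least $2\sigma$, so we may assume $\sigma<1$. Cauchy–Schwarz on each block gives $\sigma+\sqrt{X_2Y_2/r}\ge1$. Hence $X_2Y_2\ge r\tau$, where $\tau=(1-\sigma)^2\in(0,1]$. By Lemma 1(b),

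$$a_jX_2+b_jY_2\ge\tau\,(a_jX_2+b_jY_2/\tau)\ge\tau.$$

The left side of (2) is thus at least $2\sigma+\tau=1+\sigma^2$, which proves the claim.

On $P_1\cap[X_1\le0]$ we have $X_1=0$, and letting $\lambda\to\infty$ in (2) gives (I). On $P_1\cap[X_1\ge1]$, inequality (I) is immediate. So (I) is a split cut for $P_1$. □

**Corollary 1** *Inequality (I) has split-rank one if $p=1$, and split-rank two if $p=2$ and $j_1=1$. In all other cases it is not valid for $\hat S$, and hence holds on no $P_\ell$.*

## 5 A disjunction for every nontrivial facet

Proposition 1 shows that disjunctions on $\hat R$ cannot give all the facets. On the nonconvex set $R$ they do.

**Theorem 3** ([7, Theorem 3]) *For every $n\ge1$ and $r>0$, each inequality (I) is valid for the following disjunction on $R$:*

$$[X_1\ge j_1]\ \vee\ \bigvee_{q=2}^p\,[X_1\le j_1-1,\ X_q\ge j_q]\ \vee\ [X_1\le j_1-1,\dots,X_p\le j_p-1].$$

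*Proof* The atoms cover $\mathbb Z^n\times\mathbb R^n$, because each $X_q$ is an integer there. Let $(x,y)\in R$ lie in an atom, and put $\delta=1-\sum_qa_{j_q}X_q$. We must show that $\sum_qb_{j_q}Y_q\ge\delta$, so we may assume $\delta>0$. It suffices to prove

$$\delta X_q\le rb_{j_q}\qquad(q=1,\dots,p),\tag{3}$$

since multiplying (3) by $Y_q$ and adding gives

$$r\sum_qb_{j_q}Y_q\ \ge\ \delta\sum_qX_qY_q\ \ge\ \delta\sum_{i\in N}x_iy_i\ \ge\ \delta r.$$

Fix $q$ and write $j=j_q$. If $X_q\notin(j-1,j)$, then $\delta X_q\le(1-a_jX_q)X_q\le rb_j$ by Lemma 1(a).

Now let $j-1<X_q<j$. No atom allows $j_1-1<X_1<j_1$, so $q\ne1$ and $j\ge2$. The point is not in the last atom, so $X_m\ge j_m$ for some $m$, and necessarily $m\ne q$. Then $a_{j_m}X_m>\frac12$ and $a_jX_q>\frac{j-1}{2j-1}\ge\frac13$. Hence $\delta<\frac16$, and

$$\delta X_q<\frac j6<j\cdot\frac{j-1}{2j-1}=rb_j.\qquad\square$$

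## 6 Concluding Remarks

The disjunctive derivation of the nontrivial facets of $conv(S)$ reduces to the bounds (3), which involve only $x$ and are checked one block at a time. This is why the proof is the same in every dimension. The identity behind these bounds also settles the split-ranks: a nontrivial facet that is valid for $\hat S$ has rank one or two. We have not described the closures $P_1$ and $P_2$ themselves.

## References

1. Balas, E.: Disjunctive programming. Annals of Discrete Mathematics **5**, 3–51 (1979)
2. Burer, S., Letchford, A.N.: Unbounded convex sets for non-convex mixed-integer quadratic programming. Mathematical Programming **143**, 231–256 (2014)
3. Cook, W., Kannan, R., Schrijver, A.: Chvátal closures for mixed integer programming problems. Mathematical Programming **47**, 155–174 (1990)
4. Cornuéjols, G., Patil, V.: A hereditary property of cutting plane procedures. arXiv:2609.02038 (2026)
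5. Letchford, A.N.: Integer quadratic quasi-polyhedra. In: F. Eisenbrand, F.B. Shepherd (eds.) Integer Programming and Combinatorial Optimization, pp. 258–270. Springer (2010)
6. Rahman, H., Mahajan, A.: Facets of a mixed-integer bilinear covering set with bounds on variables. Journal of Global Optimization **74**, 417–442 (2019)
7. Rahman, H., Mahajan, A.: On the facet defining inequalities of the mixed-integer bilinear covering set. Manuscript
8. Tawarmalani, M., Richard, J.-P.P., Chung, K.: Strong valid inequalities for orthogonal disjunctions and bilinear covering sets. Mathematical Programming **124**, 481–512 (2010)
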